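# A Short Proof that Outstars can Learn and Remember a Spatial Pattern

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives a short proof of the main theorem of Grossberg [1, Theorem 1]. That theorem concerns an *outstar*, a network in which one source cell samples a pattern of inputs to a set of border cells. It says that if the network stays bounded, and the pattern is presented and sampled persistently, then the relative activities and relative associational strengths approach the pattern weights as practice is prolonged. It also describes how these ratios oscillate, and how they behave once practice stops.

The present proof has the following features.

a) Learning comes from two averages. Each relative strength is a weighted average of past relative activities. Each relative activity is a weighted average of past relative strengths and of the correct pattern weight, and the latter eventually receives a share of at least some $\mu>0$. The limiting error is therefore at most $1-\mu$ times itself.

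b) The proof of learning has no case distinction and no argument by contradiction. It uses nothing about monotonicity or oscillations.

c) All four conclusions of the theorem are proved, using only calculus and the existence and uniqueness theorem for linear differential equations.

d) The same proof works under weaker hypotheses. In particular, it uses no upper or lower bound on the total associational strength (Section 5).

One tacit assumption of [1] is made explicit. The practice times, which are there only called strictly increasing, must tend to infinity for the conclusion about learning. Section 6 shows that this conclusion can fail otherwise.

## 2. Outstar equations

Let $\theta=(\theta_2,\dots,\theta_n)$ be a probability distribution. The system $\mathcal M$ is

$$\dot x_i=-a(t)x_i+b(t)z_i+\theta_iI(t) \tag{1}$$

and

$$\dot z_i=-c(t)z_i+d(t)x_i, \tag{2}$$

for $i=2,\dots,n$ and $t\ge0$. Here $x_i$ is the activity of the $i$th border cell, and $z_i$, written $z_{1i}$ in [1], is the strength of its association with the source. The totals and ratios are

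$$x=\sum_i x_i,\qquad z=\sum_i z_i,\qquad X_i=\frac{x_i}{x},\qquad y_i=\frac{z_i}{z}.$$

We also use the integrating factors

$$F(t)=\exp\int_0^t a(v)\,dv,\qquad E(t)=\exp\int_0^t c(v)\,dv. \tag{3}$$

The hypotheses, which are (22)–(27) and (29) of [1] together with its standing conventions, fall into four groups. All constants $K_j$ and $T_j$ are positive.

**(I) Coefficients.** The functions $a,b,c,d$ are bounded, continuous and nonnegative, with

$$\int_0^\infty a(v)\,dv=\infty, \tag{4}$$

$$\int_0^\infty c(v)\,dv=\infty, \tag{5}$$

and

$$\int_0^t d(v)E(v)\,dv\ \ge\ K_2E(t)\qquad\text{for } t\ge T_1. \tag{6}$$

**(II) Initial data.** Every $x_i(0)$ and $z_i(0)$ is nonnegative, and $x(0)$ and $z(0)$ are positive.

**(III) Input.** The intensity $I$ is bounded, continuous and nonnegative, and

$$\int_T^{t} I(v)F(v)\,dv\ \ge\ K_3F(t)\qquad\text{for } T\ge0,\ t\ge T+T_2. \tag{7}$$

**(IV) Growth.** The norm $R=(x^2+z^2)^{1/2}$ obeys

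$$\dot R\le\rho(t)R+\sigma(t), \tag{8}$$

where $\rho$ and $\sigma$ are continuous, $\sigma$ is bounded and nonnegative, and

$$\int_T^t\exp\Big[\int_v^t\rho(s)\,ds\Big]dv\le K_1\quad(0\le T\le t),\qquad \int_0^\infty\rho(v)\,dv=-\infty. \tag{9}$$

A finite amount of practice is modeled by truncating $\mathcal M$. Let $U(N)$ and $V(N)$, $N\ge1$, be nonnegative and strictly increasing. An *$N$-truncation* $\mathcal M^{(N)}$ is a system of the form (1), (2) such that

1) its initial data are those of $\mathcal M$;

2) its intensity $I^{(N)}(t)$ equals $I(t)$ for $t<U(N)$ and is zero for $t\ge U(N)$;

3) its coefficients $a^{(N)},b^{(N)},c^{(N)},d^{(N)}$ are continuous and nonnegative, and agree with $a,b,c,d$ on $[0,V(N)]$.

In [1] the truncations must also satisfy (IV) after time $V(N)$. We will not need this requirement. Variables of $\mathcal M^{(N)}$ carry a superscript $(N)$. Each of these systems is linear, so it has a unique continuous, piecewise continuously differentiable solution on $[0,\infty)$.

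## 3. Pattern learning by the earlier method

The proof in [1] works with differential equations for $X_i$ and $y_i$ and takes eight lemmas. An oscillation lemma, whose proof is referred to an earlier paper, divides the solutions into two classes. Both totals are then bounded above and below. For the first class, two arguments by contradiction identify the limits, each with the help of a variant of Gronwall's lemma. For the second class, monotonicity of $y_i$ yields a contraction estimate, and a third contradiction finishes the proof.

That contraction estimate [1, Lemma 7] is the closest antecedent of our argument. It already obtains a factor $1-\mu$ by comparing the accumulated input with the total activity, and this idea is Grossberg's. The new observation is that the comparison needs no monotonicity if it is applied to upper limits in the integrated linear equations. It then covers every solution at once and replaces Lemmas 4–8 of [1]. Our treatment of memory and oscillations follows Lemmas 1–3 of [1], with the details supplied.

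Grossberg treats more general networks in [2] and [3]. As I recall those proofs, they also begin by classifying oscillations, but the detailed comparison made here is with [1] only. I know of no earlier proof of the full theorem that avoids this step.

The ratio equations can also be read as a consensus system with a fixed leader $\theta_i$. Moreau's theorem [4] for such systems does not apply as it stands, since it requires a fixed amount of coupling in every time window of some fixed length. Conditions (I)–(IV) allow $c=d$ to vanish on arbitrarily long intervals.

The tools below are classical. Lemma 1 is the positivity property of cooperative linear systems, and Lemma 2 is an integral form of the Toeplitz averaging lemma. Combining two asymptotic estimates whose gains have product less than one is the small-gain argument of control theory; see, for example, [5]. No result from the references is assumed.

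## 4. Learning, memory, and oscillations

Put

$$f_i=y_i-X_i,\qquad g_i=X_i-\theta_i,\qquad h_i=y_i-\theta_i .$$

A function is said not to change sign on an interval if it is nonnegative throughout or nonpositive throughout.

**THEOREM 1** (Grossberg). *Let $\mathcal M$ satisfy* (I)–(IV), *and let $\mathcal M^{(1)},\mathcal M^{(2)},\dots$ be truncations of it. Then for each $i$:*

A) *The limits $Q_i^{(N)}=\lim_{t\to\infty}X_i^{(N)}(t)$ and $P_i^{(N)}=\lim_{t\to\infty}y_i^{(N)}(t)$ exist for all $N$.*

B) *On $[U(N),\infty)$, one of $X_i^{(N)}$, $y_i^{(N)}$ is nondecreasing, the other is nonincreasing, and $|f_i^{(N)}|$ is nonincreasing. Both ratios are constant on any subinterval where $b^{(N)}=d^{(N)}=0$.*

C) *Let $m_i^{(N)}$ and $M_i^{(N)}$ be the smaller and the larger of $X_i^{(N)}(U(N))$ and $y_i^{(N)}(U(N))$. If $U(N)\to\infty$ and $V(N)\to\infty$, then*

$$\lim_{N\to\infty}m_i^{(N)}=\lim_{N\to\infty}M_i^{(N)}=\lim_{N\to\infty}Q_i^{(N)}=\lim_{N\to\infty}P_i^{(N)}=\theta_i. \tag{10}$$

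D) *Each of $\dot y_i^{(N)}$, $f_i^{(N)}$, $g_i^{(N)}$ has at most one change of sign on $[0,\infty)$, and has none if $f_i^{(N)}(0)g_i^{(N)}(0)\ge0$. If $f_i^{(N)}g_i^{(N)}$ is positive at $t=0$, it is positive at all times.*

The proof rests on two elementary facts. The first controls signs.

**LEMMA 1.** *For $t\ge s$, let*

$$\dot p=-\alpha p+\beta q+r,\qquad \dot q=-\gamma q+\delta p,$$

*where $\alpha,\beta,\gamma,\delta,r$ are piecewise continuous and $\beta,\delta,r\ge0$. If $p(s),q(s)\ge0$, then $p,q\ge0$ on $[s,\infty)$, and either function, if positive at $s$, stays positive.*

*Proof:* Multiplying $p$ by $\exp\int_s^t\alpha$ and $q$ by $\exp\int_s^t\gamma$ gives a system of the same kind with $\alpha=\gamma=0$. Its Picard iterates are nonnegative, and hence so is its solution. Both components are then nondecreasing. ∎

By (II) and Lemma 1, $x_i,z_i\ge0$ and $x,z>0$ at all times, in $\mathcal M$ and in every truncation. Thus $X_i$ and $y_i$ are well defined and lie in $[0,1]$.

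The second fact says that an average of unbounded total weight forgets its beginning.

**LEMMA 2.** *Let $k\ge0$ and $\varphi$ be continuous on $[0,\infty)$, with $\varphi$ bounded. Suppose that $w(t)\to\infty$ and that $\int_0^tk\,dv\le\lambda w(t)$ for large $t$, where $\lambda\ge0$. Then for any constant $\kappa$,*

$$\limsup_{t\to\infty}\frac1{w(t)}\Big|\kappa+\int_0^tk\varphi\,dv\Big|\ \le\ \lambda\limsup_{t\to\infty}|\varphi(t)|.$$

*Proof:* For fixed $S$ and large $t$, the quotient is at most

$$\frac1{w(t)}\Big(|\kappa|+\int_0^Sk|\varphi|\,dv\Big)+\lambda\sup_{v\ge S}|\varphi(v)|.$$

Let $t\to\infty$, and then $S\to\infty$. ∎

Conditions (5)–(9) enter only through three immediate consequences. Integrating (8) gives $R(t)\le R(0)\exp\int_0^t\rho+K_1\sup\sigma$, which is bounded by (9). So for some $K_4$,

$$x(t)\le K_4\qquad\text{for } t\ge0. \tag{11}$$

Any one value of $T$ in (7) gives

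$$\int_0^tI(v)F(v)\,dv\ge K_3F(t)\qquad\text{for large } t. \tag{12}$$

Finally, (5) and (6) give

$$\int_0^\infty d(v)E(v)\,dv=\infty. \tag{13}$$

We can now show that the untruncated system learns.

**LEMMA 3.** *If* (4) *and* (11)–(13) *hold, then $X_i(t)\to\theta_i$ and $y_i(t)\to\theta_i$ as $t\to\infty$.*

*Proof:* Put $k(t)=b(t)z(t)F(t)$ and $\ell(t)=d(t)x(t)E(t)$. Sum (1) and (2) over $i$, and integrate using (3):

$$Fx=x(0)+\int_0^tk\,dv+\int_0^tIF\,dv, \tag{14}$$

$$Ez=z(0)+\int_0^t\ell\,dv. \tag{15}$$

The functions $xg_i=x_i-\theta_ix$ and $zh_i=z_i-\theta_iz$ solve (1), (2) with the input term removed. Hence in the same way

$$Fx\,g_i=x(0)g_i(0)+\int_0^tk\,h_i\,dv, \tag{16}$$

$$Ez\,h_i=z(0)h_i(0)+\int_0^t\ell\,g_i\,dv. \tag{17}$$

By (12) and (14), $x\ge K_3$ for large $t$. Therefore $Fx\to\infty$ by (4), and $Ez\to\infty$ by (13) and (15).

Let $\mu=K_3/K_4\in(0,1]$. By (11) and (12), the last term of (14) is at least $\mu Fx$ for large $t$. For such $t$, (14) and (15) give

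$$\int_0^tk\,dv\le(1-\mu)Fx,\qquad \int_0^t\ell\,dv\le Ez. \tag{18}$$

Apply Lemma 2 to (16) with $w=Fx$, and to (17) with $w=Ez$. The result is

$$\limsup|g_i|\le(1-\mu)\limsup|h_i|,\qquad \limsup|h_i|\le\limsup|g_i|. \tag{19}$$

Both upper limits are finite and $\mu>0$, so both are zero. ∎

The four conclusions now follow directly.

*Proof of* (C): Let $W=\min(U(N),V(N))$, and let $\varepsilon_N=\max(|g_i(W)|,|h_i(W)|)$, computed in $\mathcal M$. Since $W\to\infty$, Lemma 3 gives $\varepsilon_N\to0$. By uniqueness, the solutions of $\mathcal M^{(N)}$ and $\mathcal M$ agree on $[0,W]$. For either choice of sign, the pair

$$p=\big(\varepsilon_N\pm g_i^{(N)}\big)x^{(N)},\qquad q=\big(\varepsilon_N\pm h_i^{(N)}\big)z^{(N)}$$

is therefore nonnegative at $W$. By linearity,

$$\dot p=-a^{(N)}p+b^{(N)}q+\varepsilon_NI^{(N)},\qquad \dot q=-c^{(N)}q+d^{(N)}p.$$

Lemma 1 now gives

$$|X_i^{(N)}(t)-\theta_i|\le\varepsilon_N,\qquad |y_i^{(N)}(t)-\theta_i|\le\varepsilon_N\qquad\text{for } t\ge W. \tag{20}$$

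Taking $t=U(N)$ gives the first two limits in (10). Letting $t\to\infty$ gives the other two, by part (A), which is proved independently below.

For the remaining parts, fix $N$ and drop the superscript. Define the nonnegative functions

$$A_1=\frac{b(t)z}{x},\qquad B_1=\frac{I(t)}{x},\qquad C_1=\frac{d(t)x}{z}.$$

Substituting (1) and (2) into $\dot X_i=(\dot x_i-X_i\dot x)/x$ and $\dot y_i=(\dot z_i-y_i\dot z)/z$ yields

$$\dot X_i=A_1f_i-B_1g_i,\qquad \dot y_i=-C_1f_i, \tag{21}$$

and hence

$$\dot f_i=-(A_1+C_1)f_i+B_1g_i,\qquad \dot g_i=-B_1g_i+A_1f_i. \tag{22}$$

*Proof of* (A) *and* (B): For $t\ge U(N)$ we have $B_1=0$, so

$$f_i(t)=f_i(U(N))\exp\Big[-\int_{U(N)}^t(A_1+C_1)\,dv\Big].$$

Thus $f_i$ keeps its sign and $|f_i|$ is nonincreasing. Since $\dot X_i=A_1f_i$ and $\dot y_i=-C_1f_i$, the two ratios are monotone in opposite directions, and both are constant where $b=d=0$. Being monotone and bounded, they converge.

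*Proof of* (D): Suppose $f_i(s)g_i(s)\ge0$. Then one of the solutions $\pm(f_i,g_i)$ of (22) has both components nonnegative at $s$. By Lemma 1, neither $f_i$ nor $g_i$ changes sign on $[s,\infty)$, and their product stays positive if it is positive at $s$.

Take $s$ to be the first time at which $f_ig_i\ge0$, with $s=\infty$ if there is none. On $[0,s)$ neither function vanishes, so neither changes sign there. Each therefore has at most one change of sign, and has none if $s=0$. The same is true of $\dot y_i=-C_1f_i$, because $C_1\ge0$. This proves Theorem 1. ∎

*Remark:* [1] also allows its conditions on the coefficients and on growth to be imposed only from some time onward. This still yields (4) and (11)–(13), so that variant is covered too.

## 5. Weaker conditions which imply learning

The proof used less than (I)–(IV). It also shows that the sampling condition (13) cannot be weakened further.

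**COROLLARY 1.** *Let $a,b,c,d,I$ be continuous and nonnegative, but not necessarily bounded. Assume* (II), (4), (11) *and* (12).

i) *If* (13) *holds, then $X_i\to\theta_i$ and $y_i\to\theta_i$ for every $i$, and statements* (A)–(D) *hold for every sequence of truncations.*

ii) *If* (13) *fails, and $X_i(0)\ge\theta_i$ and $y_i(0)>\theta_i$ for some $i$, then $y_i-\theta_i$ has a positive lower bound.*

*Proof:* Part (i) lists the only hypotheses used in Section 4. For (ii), Lemma 1 applied to the pair $(xg_i,zh_i)$ shows that $g_i\ge0$ at all times. Dividing (17) by (15) and using (11),

$$h_i(t)\ \ge\ \frac{z(0)h_i(0)}{z(0)+K_4\int_0^\infty d(v)E(v)\,dv}\ >\ 0.\qquad\blacksquare$$

To my recollection, divergence conditions on the sampling signal also appear in Grossberg's general learning theorems [3], and no priority is claimed for criteria of this kind.

Condition (13) has a simple form in the two outstars studied in [1]. Let $S(t)$ be the signal from the source, and let $c_0,d_0$ be positive constants. In type (∗), $c=c_0$ and $d=d_0S$, so (13) reads

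$$\int_0^\infty e^{c_0t}S(t)\,dt=\infty.$$

In type (∗∗), $c=c_0S$ and $d=d_0S$. Then $\int_0^td(v)E(v)\,dv=(d_0/c_0)(E(t)-1)$, so (13) reads

$$\int_0^\infty S(t)\,dt=\infty.$$

Corollary 1 concerns ratios only, and under its hypotheses the total strength $z$ may tend to zero. The stronger conditions (5) and (6) prevent this. Since $x\ge K_3$ for large $t$, they give $\liminf z\ge K_2K_3$ by (15).

## 6. Can the practice times stay bounded?

Neither $U(N)\to\infty$ nor $V(N)\to\infty$ can be omitted from (C). Take $n=3$, $(\theta_2,\theta_3)=(1,0)$, $a=c=d=I=1$ and $b=0$, with all four initial values equal to $\frac12$. Conditions (I)–(III) hold with $K_2=K_3=\frac12$ and $T_1=T_2=1$. In this system, and in the truncations below,

$$R\dot R\le-x^2-z^2+xz+x\le-\tfrac12R^2+R.$$

So (IV) holds with $\rho=-\frac12$ and $\sigma=1$.

a) Let $U(N)=1-1/N$ and $V(N)=N$, and leave the coefficients unchanged. Up to time $U(N)$ we have $x=1$ and $x_3=\frac12e^{-t}$. Afterwards $X_3^{(N)}$ is constant, by (21). Hence $Q_3^{(N)}\ge1/(2e)$ for all $N$, although $\theta_3=0$.

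b) Let $U(N)=N$ and $V(N)=1-1/N$. Let $d^{(N)}(t)$ equal $1$ on $[0,1]$, $2-t$ on $[1,2]$, and $0$ afterwards, and leave the other coefficients unchanged. For $N\ge2$ all the truncations agree on $[0,2]$, and $y_3^{(N)}$ is constant from $t=2$ on. By Lemma 1, $P_3^{(N)}$ is then a positive number independent of $N$, although $\theta_3=0$.

The proviso in (C) is thus needed for the statement in [1] as well.
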